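# Learning to Act under Hidden Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervised learning of action strategies in which an unknown priority list of bounded-width rules drives a known, deterministic, finite-state control structure, such as a mechanism for calling subroutines. The decisions of the list are hidden. Examples show the actions, and possibly an annotation that depends on the current transition. We prove that every such structure falls into one of three classes, and that the class is decidable. In the first, strategies are learnable in polynomial time. In the second, they are learnable in quasi-polynomial time and are at least as hard to learn as decision trees. In the third, they are at least as hard to learn as DNF formulas on examples that satisfy at most one term. The reductions allow any representation of the hypothesis. Unconditionally, the dimension needed for linear prediction in the three classes is polynomial, quasi-polynomial, and $2^{n^{\Omega(1)}}$. We also show that Khardon's hierarchical strategies, with one known subroutine and no annotation, are learnable in polynomial time if and only if DNF formulas are.

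**Keywords:** learning to act, hierarchical learning, annotation, decision lists, finite automata, sign-rank

## 1. Introduction

We ask how much of its internal control an agent can hide while its behavior remains learnable from demonstrations.

The question comes from Khardon's (1999) model of learning to act. He showed that priority lists of rules can be learned from example runs in stochastic worlds, and then considered two ways of adding subroutines. If control returns to the main list after every step, stationary strategies remain learnable. If a subroutine keeps control until its goal holds, they are learnable provided that each action is annotated with the subroutine responsible for it. Without the annotation, finding a consistent list is NP-complete.

These results leave the general picture open. The NP-completeness result only concerns learners that must output a list of the teacher's form, and obstacles of this kind sometimes disappear when other hypotheses are allowed (Pitt & Valiant, 1988). Moreover, there are many other mechanisms, involving interrupts, flags, counters or bounded stacks, and each can be annotated in many ways.

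We give a criterion that covers all finite-state mechanisms. A *control structure* is a finite transducer that receives the hidden decisions of a rule list, together with visible events, and emits actions and annotations. Learnability depends on two patterns in this transducer, which we call *forks* and *triggers*. Table 1 summarizes the result.

*Table 1.* The three classes, for $n$ attributes and runs of length $n$. Constants depend on the control structure and on the width of the rules.

| Structure | Learning time | At least as hard as | Dimension |
|---|---|---|---|
| no fork | $n^{O(1)}$ | | $n^{O(1)}$ |
| fork, no trigger | $n^{(\log n)^{O(1)}}$ | decision trees | between $n^{\Omega(\log n)}$ and $n^{(\log n)^{O(1)}}$ |
| trigger | | DNF with at most one satisfied term | $2^{\Omega(n^{1/5})}$ |

The algorithms do not try to recover the teacher's list. They use the fact that, given the visible past, the next output may be determined by inspecting only a few hidden decisions. We show that a constant number suffices when there is no fork, and a polylogarithmic number when there is no trigger. Conversely, any fork lets the teacher evaluate an arbitrary decision tree without revealing its intermediate results.

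Thus, unless decision trees are PAC-learnable in polynomial time, the absence of a fork is necessary and sufficient for polynomial time learning. In particular, one can then decide whether a proposed annotation of the transitions is enough. The last column of the table separates all three classes without any complexity assumption. We do not prove a separation between the second and third classes in terms of running time.

Section 2 defines the model and Section 3 gives a general learning algorithm. Section 4 states the classification, which is proved in Sections 5 and 6. Section 7 returns to hierarchical strategies. Related work and open questions come last.

## 2. The model

Consider a delivery robot with two subroutines. At every step its rules examine the sensors and answer 0, 1 or 2. If no subroutine is running, the answer 1 or 2 starts the corresponding one. A running subroutine continues until the rules answer 0. In a corridor the robot just walks, whatever its state. At a door its action reveals which subroutine, if any, is now running.

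The owner is willing to add a beep to the demonstrations. Should the robot beep when a subroutine starts, or when it stops? We will see that beeping at starts, beeping at stops, and keeping silent lead to three different classes.

### *2.1. Acting*

*Definition 2.1* (*control structure*). A *control structure* $M$ consists of finite sets $I$ of states, $E$ of events, $H$ of decisions, $O$ of actions and $B$ of marks, an initial state $i_0$, and a transition map
$$I\times E\times H\to I\times O\times B.$$
An *output* is a pair in $O\times B$. We require that every state be reachable, and that any two distinct states produce different actions on some sequence of events and decisions.

The marks are the annotation. Without annotation, that is, when $|B|=1$, the two requirements can always be met by minimizing the machine. With annotation, they say that the annotator keeps no memory beyond that which can affect behavior.

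*Definition 2.2* (*strategy*). A *$k$-list* is a sequence of rules $C\to h$, where $C$ is a conjunction of at most $k$ literals over $n$ attributes and $h\in H$. The last condition is empty. The value $L(x)$ of a list $L$ is given by the first rule whose condition holds. On measurements $(x_1,e_1),(x_2,e_2),\ldots\in\{0,1\}^n\times E$, the strategy $M[L]$ feeds $M$ the event $e_t$ and the decision $L(x_t)$ at step $t$.

Events represent tests known to the learner, such as whether the goal of a subroutine holds. Strategies with several lists, for example one for each state, are covered by taking tuples as decisions.

**Lemma 2.3.** *Any function of the values of lists of widths $k_1,\ldots,k_r$ is computed by a list of width $k_1+\cdots+k_r$.*

**Proof:** For each tuple containing one rule from each list, conjoin the conditions. Order the tuples lexicographically. The first tuple that applies consists of the first applicable rule of each list. □

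A *record* is a nonempty sequence of (event, output) pairs. For a record $v$ and $\alpha\in H^{|v|}$, we write
$$p\xrightarrow{v,\alpha}q$$
if $M$, started in $p$ and given the events of $v$ and the decisions $\alpha$, produces the outputs of $v$ and ends in $q$. For fixed $v$ and $\alpha$ this defines a partial map on $I$, denoted $[v,\alpha]$. Maps and relations are composed from left to right.

### *2.2. Learning*

As in Khardon (1999), the world is an arbitrary partially observable Markov process with a random initial state. It supplies measurements, responds to actions, and may declare that the goal has been achieved. A run ends at that point or after $N$ steps. The quality $Q(s)$ of a strategy $s$ is its probability of achieving the goal. Marks have no effect on the world. An *example* is an independent run of $M[L]$, showing measurements and outputs but neither states nor decisions.

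*Definition 2.4* (*learning*). An algorithm *learns $M$ with $k$-lists* if, for every world and every $k$-list $L$, given $n,N,\epsilon,\delta$ and access to examples, it outputs with probability at least $1-\delta$ a strategy $s$ with $Q(s)\ge Q(M[L])-\epsilon$.

The strategy $s$ may be any program that maps the measurements so far to an action. It receives no marks while acting. Time bounds apply both to finding and to evaluating $s$. Throughout, $M$ and $k\ge1$ are fixed, and $n,N\ge2$.

We also use a measure for which unconditional lower bounds can be proved. A *situation* $\sigma$ consists of $t\le N$ measurements and the first $t-1$ outputs.

*Definition 2.5* (*dimension*). The *dimension* of $M$, for given $n$ and $N$, is the least $D$ for which there are vectors $\phi(\sigma,y)\in\mathbb R^D$, indexed by situations and outputs, with the following property. For every $k$-list $L$ there is $\theta_L\in\mathbb R^D$ such that, in every situation whose outputs are those of $M[L]$, the next output of $M[L]$ is the unique $y$ maximizing $\langle\theta_L,\phi(\sigma,y)\rangle$.

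The features may be arbitrary functions of the entire past. The whole output is predicted because a predictor that relies on marks must supply them itself when acting.

## 3. Learning with a decoder

A *decoder of depth $d$* receives the events and outputs of the first $t-1$ steps, where $t\le N$, and the event of step $t$. It adaptively reads at most $d$ of the decisions $h_1,\ldots,h_t$ and returns an output. This must be the output of step $t$ whenever $h_1,\ldots,h_{t-1}$ produce the given outputs. The *depth* of $M$ is the least such $d$, as a function of $N$. A decoder is *efficient* if it runs in time polynomial in $N$, whatever answers it receives.

A learner cannot read any decisions, but it can still use a decoder. Let $m=|H|(2n+1)^k$, which bounds the number of possible rules.

**Theorem 3.1.** *If $M$ has a decoder of depth $d\ge1$, its dimension is at most $m^d$. If the decoder is efficient, $M$ is learnable from $\lceil(m^d\ln m^d+\ln(1/\delta))/\epsilon\rceil$ examples, in time polynomial in this number and $N$.*

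**Proof:** For each tuple $\rho=(\rho_1,\ldots,\rho_d)$ of rules define a *compound rule*. In a given situation, run the decoder and answer its $i$th read with the decision on the right side of $\rho_i$. The compound rule *applies* if, for each read made, the condition of $\rho_i$ holds in the measurement of the step being read. It recommends the output that the decoder returns.

Order the tuples of rules of $L$ lexicographically by priority, and put all other tuples after them. Consider a situation produced by $M[L]$, and run the decoder with truthful answers. Let $\rho_i^*$ be the first rule of $L$ that holds at the step of the $i$th read. If there is no $i$th read, let it be the first rule of $L$.

The tuple $\rho^*$ applies and recommends the correct output. Suppose that another applicable tuple $\rho$ of rules of $L$ first differs from it at index $i$. The two executions agree until the $i$th read. If that read is made, the conditions of both $\rho_i$ and $\rho_i^*$ hold at the same step. Whether or not it is made, $\rho_i^*$ therefore precedes $\rho_i$ in $L$. Hence $\rho^*$ is the first applicable tuple, and $M[L]$ is a priority list of compound rules.

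For the dimension, let coordinate $\rho$ of $\phi(\sigma,y)$ indicate that $\rho$ applies and recommends $y$. Give the $j$th tuple in the order weight $2^{-j}$.

For learning, use Rivest's (1987) greedy algorithm on all situation-output pairs in the examples. Repeatedly choose a compound rule that applies to some remaining pair and is correct on every remaining pair to which it applies, and remove those pairs. Such a rule exists: take the first one in the order above that applies to any remaining pair. Finally append the unused rules in any order.

The resulting strategy, which remembers its own actions and marks, reproduces every example. There are at most $(m^d)!$ orders. By a union bound, with probability at least $1-\delta$ every order that reproduces the examples also reproduces a fresh run with probability at least $1-\epsilon$. Running this strategy and the teacher with the same random choices of the world shows that their qualities differ by at most $\epsilon$. This last step is Khardon's (1999) Theorem 3.1. □

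## 4. Classification of control structures

### *4.1. Triggers and forks*

A trigger is an invisible change of state that can take place at any time and is then remembered.

*Definition 4.1* (*trigger*). A *trigger* consists of states $p\ne q$, a record $v$, and decision strings $\alpha,\beta$ such that
$$p\xrightarrow{v,\alpha}p,\qquad p\xrightarrow{v,\beta}q,\qquad q\xrightarrow{v,\alpha}q.$$

A fork captures the possibility that two runs with the same record end in different states, although they agree on any few decisions that we choose in advance. This can happen in nested ways, so the definition uses a closure.

For a record $v$, let $R(v)$ be the relation on pairs of states that relates $(p_0,p_1)$ to $(q_0,q_1)$ if there are $\alpha_0,\alpha_1$ with
$$p_0\xrightarrow{v,\alpha_0}q_0\quad\text{and}\quad p_1\xrightarrow{v,\alpha_1}q_1.$$
For a set $J$ of steps of $v$, define $G(v,J)$ in the same way, with the added requirement that $\alpha_0$ and $\alpha_1$ agree on $J$. Note that $R(vv')=R(v)R(v')$.

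*Definition 4.2* (*fork*). Let $\mathcal C$ be the smallest set of pairs of relations such that:

1. $(G(v,\{1\}),R(v))\in\mathcal C$ for every record $v$ of length one.
2. If $(G,R),(G',R')\in\mathcal C$, then $(GG',RR')\in\mathcal C$.
3. If $(G,R)\in\mathcal C$, $GG=G$ and $RR=R$, then $(GRG,R)\in\mathcal C$.

The structure has a *fork* if, for some $(G,R)\in\mathcal C$, the relation $G$ relates $(i_0,i_0)$ to a pair of distinct states.

By induction, $G\subseteq R$ throughout $\mathcal C$. Rule 3 expresses that a long repetition always has an uninspected part, where the two runs may differ.

**Lemma 4.3.** *A structure with a trigger has a fork. Both properties are decidable.*

**Proof:** By rules 1 and 2, every record $w$ gives an element $c(w)=(G(w,\text{all steps}),R(w))$ of $\mathcal C$. Given a trigger, choose $j$ so that $c(v^j)=c(v)^j=(G,R)$ is idempotent. The strings $\alpha^j$ and $\beta\alpha^{j-1}$ show that
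$$(p,p)\;G\;(p,p)\;R\;(p,q)\;G\;(p,q).$$
So $GRG$ relates $(p,p)$ to $(p,q)$. If $p\ne i_0$, multiply $(GRG,R)$ on the left by $c(w)$, where $w$ is the record of a run reaching $p$. This gives a fork.

The set $\mathcal C$ is finite and can be computed. A trigger is a path from $(p,q,p)$ to $(p,q,q)$ in a graph on triples of states. An edge of this graph advances all three states with the same event and output, using the same decision for the first two. □

### *4.2. The trichotomy*

PAC learning will always mean distribution-free learning from random examples, with any efficiently evaluable hypothesis. By *unique DNF* we mean the problem of PAC-learning a DNF formula under distributions supported on assignments that satisfy at most one of its terms. Terms may overlap elsewhere. Learning decision trees is a special case.

**Theorem 4.4.** *Fix a control structure $M$ and $k\ge1$. Exactly one of the following cases holds, and it is decidable which.*

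1. *$M$ has no fork. Its depth is $O(1)$ and its dimension is $n^{O(1)}$. It is learnable in polynomial time, from a number of examples independent of $N$.*

2. *$M$ has a fork but no trigger. Its depth lies between $\Omega(\log N)$ and $(\log 2N)^{O(1)}$. For $N=n$, its dimension lies between $n^{\Omega(\log n)}$ and $n^{(\log 2n)^{O(1)}}$. It is learnable in time $n^{(\log 2N)^{O(1)}}\mathrm{poly}(1/\epsilon,\log(1/\delta))$. PAC learning of decision trees reduces to learning $M$ in polynomial time.*

3. *$M$ has a trigger. Its depth is $\Theta(N)$. For $N=n$, its dimension is $2^{\Omega(n^{1/5})}$. Unique DNF reduces to learning $M$ in polynomial time.*

**Corollary 4.5.** *If decision trees are not PAC-learnable in polynomial time, then $M$ is learnable in polynomial time if and only if it has no fork.*

Vardi (2026) derives the hypothesis of this corollary from a subexponential assumption on learning with errors: for some fixed $\gamma\in(1/2,1)$, the problem in dimension $\ell$, with modulus $\ell^2$ and Gaussian noise of width $\Theta(\sqrt\ell)$, has no distinguisher running in time $2^{O(\ell^\gamma)}$.

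### *4.3. The delivery robot*

The robot has states 0, 1 and 2, where 0 means that no subroutine is running.

*No marks.* Two corridor steps, with $p=1$, $q=2$, $\alpha=11$ and $\beta=02$, form a trigger. This is case 3.

*Marks at starts.* The state is 0 if there has been no mark or if the latest decision was 0. Otherwise it equals the decision at the latest mark. The depth is at most 3, so this is case 1.

*Marks at stops.* Suppose there were a trigger. Its record cannot contain a door or a mark. Either would determine the state after that step, and so merge the runs from $p$ and $q$ on $\alpha$. Without a stop the state can only change from 0, so $p=0$ and $q\ne0$. But $q$ then loops only on strings without 0, and on these $p$ does not loop. Hence there is no trigger.

There is a fork, however. Let $(G,R)$ be an idempotent power of the element of $\mathcal C$ for an unmarked corridor step. Then $(0,0)\;G\;(0,0)\;R\;(1,2)\;G\;(1,2)$. This is case 2.

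## 5. Constructing decoders

### *5.1. Factorizations*

Let $\psi$ be a homomorphism from records, under concatenation, to a finite semigroup $S$. A *factorization tree* of a record is an ordered tree whose leaves are its steps. Each node stands for the record below it. Every internal node either has two children or is an *idempotent node*, meaning that all its children have the same idempotent image under $\psi$.

**Theorem 5.1** (Simon, 1990). *Every record has a factorization tree of height at most $9|S|$.*

For fixed $\psi$, a tree of least height can be found in polynomial time by dynamic programming over intervals.

Idempotent nodes may have many children, and we need to ignore nearly all of them. In a sequence over $S$, a *bridge* is an interval divided into a left end, a middle and a right end. The two ends must be nonempty and have the same idempotent product. The middle may be empty.

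**Lemma 5.2.** *For every finite semigroup $S$ there is a constant $b\ge2$ with the following property. Any sequence $s_1,\ldots,s_l$ over $S$ can be partitioned into single terms and bridges so that at most $b$ terms lie outside the middles. The partition and the values of these terms can be found in polynomial time by reading at most $b\log_2(2l)$ terms.*

**Proof:** There is a constant $c$ such that any $c$ consecutive terms contain a nonempty interval with idempotent product. To see this, color each pair $i<j$ by $s_{i+1}\cdots s_j$. Ramsey's theorem gives a monochromatic triangle, and its color is idempotent.

Cut the sequence into windows of $c$ terms, leaving fewer than $c$ single terms at the end. We may assume there is at least one window. In each window select, by a fixed rule, an interval with idempotent product. Call this product the color of the window. A *segment* is an interval of windows whose first and last windows have the same color. We will partition the windows into at most $|S|$ segments.

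Maintain an increasing list of windows with distinct colors, initially containing just the first window. For each listed window, keep a partition of the windows before it into segments that start at listed windows. Let $U$ be the set of listed colors. A round chooses a window $j$ as follows.

- If the color of the final window is in $U$, let $j$ be the final window.
- Otherwise, use binary search between the last listed window and the final window to find $j$ such that the color of $j$ is in $U$ and the color of $j+1$ is not. The search keeps one endpoint of each kind, so it needs no monotonicity.

Let $i\le j$ be the listed window with the color of $j$. Extend the partition kept for $i$ by the segment from $i$ to $j$. In the first case we are finished. In the second, add $j+1$ to the list with this partition. There are at most $|S|$ rounds, each reading $O(\log 2l)$ windows, and at most $|S|$ segments.

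In every segment with more than one window, form a bridge whose ends are the selected intervals of its first and last windows. Leave all other terms single. At most $(2|S|+1)c$ terms lie outside the middles. □

### *5.2. Structures without forks*

**Lemma 5.3.** *If $M$ has no fork, it has an efficient decoder of constant depth.*

**Proof:** It suffices to find the state at the end of the given record $w$, since one more read then determines the output. Take a factorization tree of $w$ for the homomorphism $v\mapsto R(v)$. Let $b$ be the constant of Lemma 5.2 for the semigroup of all relations on $I\times I$.

For each node $v$ of height $j$ we construct, without reading any decision, a set $J$ of steps and a relation $G$ such that
$$|J|\le b^j,\qquad (G,R(v))\in\mathcal C,\qquad G(v,J)\subseteq G.$$
At a leaf take its single step and use rule 1. At a node with two children take the union of their sets and use rule 2.

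Consider an idempotent node whose children have image $R$, sets $J_1,\ldots,J_l$, and relations $G_1,\ldots,G_l$. Apply Lemma 5.2 to $G_1,\ldots,G_l$. Let $J$ be the union of the sets $J_i$ of the children outside the middles.

Suppose the ends of a bridge have product $F$. Then $(F,R)\in\mathcal C$ by rule 2, and $(FRF,R)\in\mathcal C$ by rule 3. A pair of runs agreeing on $J$ crosses each end according to $F$, and a nonempty middle according to $R$. It therefore crosses the bridge according to $FRF$. This also holds for an empty middle, because $FF=FFF\subseteq FRF$.

Let $G$ be the product, in order, of $G_i$ for each single term and $FRF$ for each bridge. It has the required properties.

At the root, $J$ has constant size. Since there is no fork, any two decision strings that produce $w$ from $i_0$ and agree on $J$ end in the same state. The decoder reads the decisions in $J$. It then finds, by dynamic programming, any string that agrees with them and produces $w$, and uses the final state of that string. □

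### *5.3. Structures without triggers*

Here the decoder must be adaptive. A direct recursion is problematic, because the state at the beginning of a subinterval is unknown and we cannot afford to verify a guess. We therefore compute a map that is correct on every starting state that is actually possible, and allow it to be defined on other states as well.

**Lemma 5.4.** *If $M$ has no trigger, it has an efficient decoder of depth $(\log 2N)^{O(1)}$.*

**Proof:** Put
$$\Delta(v)=\{[v,\alpha]:\alpha\in H^{|v|}\}.$$
Then $\Delta(vv')=\Delta(v)\Delta(v')$, so $\Delta$ is a homomorphism into the finite semigroup of sets of partial maps on $I$. Take a factorization tree of the given record for this homomorphism. Let $b$ be the constant of Lemma 5.2 for the semigroup of all partial maps on $I$. Write $f\subseteq f'$ if $f'$ extends $f$. Composition preserves this order.

For each node $v$ of height $j$ we give a deterministic procedure with the following guarantee. For *every* $\alpha\in H^{|v|}$, it reads at most $(b\log_2 2N)^j$ decisions and returns some $f\in\Delta(v)$ with $[v,\alpha]\subseteq f$.

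At a leaf, read the decision. At a node with two children, compose their results.

Consider an idempotent node whose children have image $\Delta_0$. This set is closed under composition, and $\Delta(v)=\Delta_0$. We claim that
$$gfg\subseteq g\qquad\text{whenever } f,g\in\Delta_0 \text{ and } gg=g. \tag{1}$$
Suppose $gfg$ maps $s$ to $q$, and let $p$ be the image of $s$ under $g$. Both $p$ and $q$ are in the range of the idempotent $g$, so $g$ fixes both. Also $fg$ maps $p$ to $q$. Since $g,fg\in\Delta(v)$, these maps would form a trigger if $p\ne q$. Thus $q=p$, which proves (1).

Let $f_1,\ldots,f_l\in\Delta_0$ be the results that the procedures of the children would return. Run the algorithm of Lemma 5.2 on this sequence, calling the procedure of a child only when its term is read. In the product $f_1\cdots f_l$, replace each bridge by the idempotent product of one of its ends.

The new product can be computed from the terms read, and it belongs to $\Delta_0$. By (1) it extends $f_1\cdots f_l$, and hence extends $[v,\alpha]$. At most $b\log_2 2N$ children were called, which gives the bound on reads.

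At the root, the map of the true decisions is defined at $i_0$. The returned map extends it, and so sends $i_0$ to the true state. One more read gives the output. The height of the tree is bounded by a constant, and the lemma follows. □

## 6. Hard control structures

### *6.1. Encoding concepts*

Let $\mathcal F$ be a family of partial Boolean functions on $\{0,1\}^\nu$. We say that $M$ *encodes* $\mathcal F$ with length $T$ and width $r$ if there are a record $w$ of length $T$ and states $p_0\ne p_1$ with the following property. For every $f\in\mathcal F$ there are $r$-lists $L_1,\ldots,L_T$ such that
$$i_0\xrightarrow{\,w,\;L_1(u)\cdots L_T(u)\,}p_{f(u)}$$
for all $u$ in the domain of $f$. The record depends on neither $f$ nor $u$.

The *sign-rank* of $\mathcal F$ is the least $D$ for which there are $\phi_u,\theta_f\in\mathbb R^D$ such that $\langle\phi_u,\theta_f\rangle$ is positive when $f(u)=0$ and negative when $f(u)=1$.

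**Lemma 6.1.** *Suppose $M$ encodes $\mathcal F$ with length $T$ and width $r$. There is $N=T+O(1)$ such that, with $n=N(2\nu+1)^r$:*

*(a) Given $w$, a learner for $M$ with 1-lists yields a PAC learner for $\mathcal F$, under any distribution on the domain of the target, with overhead polynomial in $n$.*

*(b) The dimension of $M$ is at least the sign-rank of $\mathcal F$.*

**Proof:** Take a shortest sequence of events and decisions on which $p_0$ and $p_1$ produce different actions. Its last step produces actions $o_0\ne o_1$, respectively. Append this sequence to the encoding, using constant lists, and let $N$ be the total length. The complete record is now one of two fixed records $w_0,w_1$, according to the value of $f(u)$.

Introduce an attribute $(t,C)$ for each $t\le N$ and each conjunction $C$ of at most $r$ literals over $u$. In the measurement $x_t(u)$, the attribute $(t',C)$ is true exactly when $t'=t$ and $u$ satisfies $C$. Replace each condition $C$ of $L_t$ by the attribute $(t,C)$, concatenate the lists, and add any default rule. This gives a 1-list $L$ with $L(x_t(u))=L_t(u)$.

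Consider the world that draws $u$ and presents $x_1(u),\ldots,x_N(u)$, with the prescribed events, regardless of the actions taken. It declares success exactly when the last action is $o_{f(u)}$. The teacher $M[L]$ always succeeds. Its run, including the marks, can be written down from the labeled example $(u,f(u))$. A strategy of quality at least $1-\epsilon$ predicts $f(u)$ with error at most $\epsilon$ through its last action. This proves (a).

For (b), take the first step at which $w_0$ and $w_1$ have different outputs $y_0,y_1$. The situation $\sigma(u)$ at that step does not depend on $f$. Use $\phi_u=\phi(\sigma(u),y_0)-\phi(\sigma(u),y_1)$ and $\theta_f=\theta_L$. □

A 1-list is also a $k$-list, and the dimension is nondecreasing in $n$ and $N$. The reduction can also simulate trial runs by the learner, with the teacher's output shown at every step. The hardness results therefore persist under this form of interaction.

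### *6.2. Forks*

**Lemma 6.2.** *If $M$ has a fork, there is a constant $r$ such that, for all $K$ and $\nu$, it encodes the decision trees with at most $K$ leaves, with width $r$ and length at most $(K+2)^r$. The record can be constructed in time polynomial in $K$.*

**Proof:** Let $a=(a_0,a_1)$ and $d=(d_0,d_1)$ be pairs of states. Say that a record $w$ *implements* $a\to d$ with width $r$ if, for every tree $f$ with at most $K$ leaves, there are $r$-lists $L_1,\ldots,L_{|w|}$ such that
$$a_{f(u)}\xrightarrow{\,w,\;L_1(u)\cdots L_{|w|}(u)\,}d_{f(u)}\qquad\text{for all }u.$$

We prove the following by induction on the construction of $\mathcal C$. For every $(G,R)\in\mathcal C$ there is $r$ such that, for every $K$, some record $w$ of length at most $(K+2)^r$ has $R(w)=R$ and implements every transition of $G$ with width $r$. Applied to a fork, this gives the lemma.

For rule 1, use the record of length one and a constant list. For rule 2, concatenate the two records and their lists, passing through an intermediate pair of states.

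For rule 3, let $w$ and $r$ serve for the idempotent pair $(G,R)$. We use the record $w^{K+2}$, whose relation is again $R$.

First observe that if $a\,G\,a'$, then there is $b$ with $a\,G\,b\,G\,b\,G\,a'$. Indeed, $G=GG$ lets us expand the transition into an arbitrarily long path. Some interior pair repeats, and $G$ is transitive. Now suppose $a\,(GRG)\,d$. Apply this observation to both occurrences of $G$, and use $GRG\subseteq R$. We obtain pairs $b,c$ with
$$a\;G\;b,\qquad b\;G\;b,\qquad b\;R\;c,\qquad c\;G\;c,\qquad c\;G\;d.$$
Since $R(w)=R$, there are fixed strings $\beta_0,\beta_1$ with $b_s\xrightarrow{w,\beta_s}c_s$ for $s=0,1$.

Number the leaves of $f$ from left to right, and let $\ell(u)$ be the leaf reached by $u$. For each $j$, the three-way comparison of $\ell(u)$ with $j$ is computed by a 1-list. The list has one rule for each node on the path to leaf $j$, in order from the root. The condition is the literal that leaves the path, and the value records whether it leaves to the left or to the right. The default value is equality. If there is no leaf $j$, the comparison is constant.

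Number the copies of $w$ from $0$ to $K+1$. In copy $0$ use the lists implementing $a\to b$, and in copy $K+1$ those implementing $c\to d$. In copy $j$, for $1\le j\le K$, use

- the lists implementing $b\to b$, if $j<\ell(u)$;
- the fixed string $\beta_s$, where $s$ is the label of leaf $j$, if $j=\ell(u)$;
- the lists implementing $c\to c$, if $j>\ell(u)$.

Each decision is a function of a 1-list and two $r$-lists. By Lemma 2.3 it is computed by a list of width $2r+1$.

If $f(u)=s$, the run moves from $a_s$ to $b_s$, and returns to $b_s$ after each copy preceding copy $\ell(u)$. In that copy it moves to $c_s$. It then returns to $c_s$ after each copy until the last one takes it to $d_s$. This completes the induction. The construction of $w$ is explicit. □

**Corollary 6.3.** *If $M$ has a fork, PAC learning of decision trees reduces to learning $M$ in polynomial time. The dimension of $M$ for $N=n$ is $n^{\Omega(\log n)}$, and its depth is $\Omega(\log N)$.*

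**Proof:** The reduction follows from Lemmas 6.1 and 6.2.

Trees with $\nu$ leaves compute all parities of $j=\lfloor\log_2\nu\rfloor$ variables. Forster (2002) proved that an $s\times t$ sign matrix of spectral norm $\lambda$ has sign-rank at least $\sqrt{st}/\lambda$. Distinct parities are orthogonal, so this family has sign-rank at least $\binom{\nu}{j}^{1/2}=\nu^{\Omega(\log\nu)}$. In Lemma 6.1 both $n$ and $N$ are polynomial in $\nu$, which gives the dimension bound.

Finally, Theorem 3.1 with $n=N$ shows that depth $d$ implies dimension $N^{O(d)}$. Hence $d=\Omega(\log N)$. □

### *6.3. Triggers*

**Lemma 6.4.** *If $M$ has a trigger, it encodes unique DNF with $K$ terms, with length $O(K)$ and width 1, and its depth is $\Theta(N)$. If the trigger also satisfies $q\xrightarrow{v,\beta}q$, the encoding works for unrestricted DNF.*

**Proof:** Reach $p$ by a fixed run, and follow it by $K$ copies of $v$. In copy $j$ use $\beta$ if the $j$th term holds, and $\alpha$ otherwise. Each decision is computed by a 1-list: a violated literal selects the symbol of $\alpha$, and the default selects the symbol of $\beta$. The final state is $p$ if no term holds, and $q$ if exactly one does. Under the additional condition it is $q$ whenever at least one does.

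For the depth, continue with a shortest sequence on which $p$ and $q$ produce different outputs. Run the decoder for the last output, with $\alpha$ in every copy. It must read from each of the $K$ copies. Otherwise, putting $\beta$ in an unread copy changes that output and no earlier one. Thus the depth is $\Omega(N)$, and it is trivially at most $N$. □

**Lemma 6.5.** *Unique DNF with $K$ terms, on a suitable number $O(K^4)$ of variables, has sign-rank at least $\exp(K)/3$.*

The proof is given in the Appendix.

**Proof of Theorem 4.4:** By Lemma 4.3 the cases are exclusive, exhaustive and decidable. The upper bounds follow from Theorem 3.1 with Lemmas 5.3 and 5.4. The lower bounds in case 2 are Corollary 6.3. In case 3, Lemmas 6.1 and 6.4 give the reduction and the depth. Together with Lemma 6.5, they give dimension at least $\exp(K)/3$ with $N=O(K)$ and $n=O(K^5)$. □

## 7. Hierarchical strategies

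We now consider Khardon's second control structure, with one known stationary subroutine, at least two actions, and no annotation. Denote it by $M_{\rm call}$.

Its states are *main* and *sub*. A decision is an action or *call*. The event specifies the action that the subroutine proposes and whether its goal holds. The subroutine *acts* if the decision is *call*, or if the state is *sub* and its goal does not hold. In that case the proposed action is taken and the next state is *sub*. Otherwise the decision is taken as the action and the next state is *main*.

**Theorem 7.1.** *For every fixed $k\ge1$, $M_{\rm call}$ is learnable with $k$-lists in polynomial time if and only if DNF formulas are PAC-learnable in polynomial time.*

**Proof:** Let $v$ be one step in which the subroutine proposes $o$, its goal does not hold, and $o$ is taken. Then $p=\textit{main}$, $q=\textit{sub}$, $\alpha=o$ and $\beta=\textit{call}$ form a trigger with $q\xrightarrow{v,\beta}q$. Lemmas 6.4 and 6.1 reduce DNF learning to learning $M_{\rm call}$. The same event distinguishes the two states, so the reduction only needs the subroutine that always proposes $o$.

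Conversely, suppose DNF formulas are learnable. Let $g_t$ indicate that the teacher's action at step $t$ equals the proposed action $o_t$. Then
$$g_t=[L(x_t)=o_t]\ \vee\ \bigvee_{j\le t}\Big([L(x_j)=\textit{call}]\wedge\bigwedge_{j<i\le t}[\text{the subroutine's goal fails at step }i]\Big).$$
Introduce, for each step, variables for the goal, for each possible proposal, and for each conjunction of at most $k$ literals. The statement that a particular rule is the first to apply is a conjunction of literals in these variables. Hence $g_t$ is a DNF formula of polynomial size. For runs that end before step $t$, set the missing variables to 0. Add a variable indicating this case, as a further term.

Learn each $g_t$ with error $\epsilon/2N$ and failure probability $\delta/2N$. At steps with $g_t=0$ the action is $L(x_t)$. Apply Rivest's algorithm to all such steps in a polynomial number of examples. By the counting argument of Theorem 3.1, with probability at least $1-\delta/2$ the resulting list $L'$ is correct at all such steps of a fresh run with probability at least $1-\epsilon/2$.

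The learned strategy takes the proposed action when it predicts $g_t=1$. Otherwise it takes $L'(x_t)$, replacing *call* by an arbitrary action. It reproduces a fresh run with probability at least $1-\epsilon$. □

Very little annotation removes this difficulty. Suppose the main list can call any fixed number of subroutines, each an unknown $k$-list of basic actions with a known goal. A decision is now the tuple of values of all the lists. Mark the steps at which a call begins, without naming the subroutine. A decoder reads the decision at the latest mark, sees from the events whether that subroutine has finished, and reads the current decision. Its depth is 2, so Theorem 3.1 gives polynomial time learning.

## 8. Related work

### *8.1. Learning with intermediate supervision*

The closest work is Khardon (1999), from which we take the model of acting, the Occam argument, and the question of annotation. Rivest and Sloan (1988) showed that teaching intermediate concepts makes circuits learnable. Joshi et al. (2025) give computational separations between learning with and without an observed chain of thought. These results compare particular levels of supervision. Theorem 4.4 classifies all annotations of the transitions of all control structures, for rule lists as the underlying class.

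### *8.2. Multiple-instance learning*

An unobserved subroutine call resembles a multiple-instance example, where only the disjunction of several labels is seen. Auer, Long and Srinivasan (1998) reduced DNF learning to multiple-instance learning of rectangles. Lemma 6.4 uses their idea of devoting one instance to each term. Wang, Tsamoura and Roth (2023) study statistical learnability when a more general function of hidden labels is observed. Our concern is computation, with the number of hidden labels growing with the run.

### *8.3. Automata and query complexity*

Aaronson, Grier and Schaeffer (2019) showed that the deterministic query complexity of a regular language is constant or linear. Our decoder also knows the outputs already produced, and this promise creates the intermediate class. Moshkov (2000) classified the depth of decision trees for a different promise problem, that of identifying a whole word of a regular language.

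The closure in Definition 4.2 is modeled on the stabilization method for distance automata (Leung, 1988; Simon, 1994). Inequality (1) is, up to the convention for the order, the one that characterizes languages of dot-depth one half (Pin & Weil, 1997).

### *8.4. Decision lists and linear predictors*

Theorem 3.1 builds on Rivest (1987) and is related to Blum's (1992) simulation of low-rank trees by lists. Linear prediction over an expanded set of features also underlies the DNF algorithm of Klivans and Servedio (2004). Razborov and Sherstov (2010) proved an exponential sign-rank bound for unrestricted DNF. We need a bound that survives the restriction to inputs with at most one satisfied term. The Appendix proves it by following their general plan.

## 9. Conclusions

We have classified the control structures of Definition 2.1 by the difficulty of learning the rule lists that drive them. Unless decision trees are efficiently learnable, an annotation suffices for polynomial time learning exactly when it removes every fork. Removing every trigger suffices for quasi-polynomial time, and is necessary for quasi-polynomial dimension.

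Several questions remain. The exponents obtained from factorization trees can be very large, and we have not determined the exact power of the logarithm in the second class. We do not know whether every trigger gives the full hardness of DNF. Finally, our upper bounds also apply to annotators with private memory, but our hardness results do not. Such an annotator can produce marks that are hard to predict and irrelevant to acting.

## Appendix

### *A. Proof of Lemma 6.5*

The proof combines Forster's (2002) normalization, Sherstov's (2011) pattern matrix calculation, and a version of the quadratic curve of Minsky and Papert (1969).

*The formulas.* Take $K$ blocks of $s=320K^3$ slots each, and put $P=2^{26}$. An input $u$ assigns to every slot $j$ a pointer $\pi_j\in\{1,\ldots,P\}$ and a bit $w_j$. This choice is encoded by $2P$ variables, exactly one of which is true. There are $O(K^4)$ variables in all.

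A formula is indexed by an array $z$ of bits $z(j,\pi)$. Put
$$y_j=z(j,\pi_j)\oplus w_j.$$
Term $i$ is the conjunction of the negations of all variables $(j,\pi,w)$ with $j$ in block $i$ and $z(j,\pi)\oplus w=1$. It holds exactly when $y$ vanishes on block $i$. Let $Z(y)$ be the number of blocks on which $y$ vanishes.

Suppose that $\phi_u,\theta_z\in\mathbb R^D$ make $F(u,z)=\langle\phi_u,\theta_z\rangle$ positive when $Z=0$ and negative when $Z=1$. Unless stated otherwise, expectations are over independent uniform $u$ and $z$. Then $y$ is uniform.

*Normalization.* We may assume that $D$ is at most the number of inputs, since otherwise we are done. After a small perturbation, any $D$ of the vectors $\phi_u$ are linearly independent. Forster's theorem states that such vectors can be mapped, by an invertible linear transformation followed by scaling to unit length, to vectors satisfying $\mathbb E_u[\phi_u\phi_u^{\mathsf T}]=\mathrm{Id}/D$.

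Apply the inverse transpose to the $\theta_z$ and scale them to unit length. The signs are preserved, $|F|\le1$, and
$$\mathbb E|F|\ge\mathbb E F^2=1/D.$$
Define $p(y)=\mathbb E[F\mid y]$. Then $|p|\le1$, and $p$ is positive when $Z=0$ and negative when $Z=1$.

*A correlation bound.* Write $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$. Let $\psi$ be a real function on $\{0,1\}^{Ks}$, and put $c_S=\sum_y\psi(y)\chi_S(y)$. Suppose that $c_S=0$ whenever $|S|<K$. We claim that
$$\Big|\sum_y\psi(y)p(y)\Big|\le\|\psi\|_1\,P^{-K/2}. \tag{2}$$

Let $\Psi=\sum_Sc_S\chi_S=2^{Ks}\psi$, so that the sum in (2) equals $\mathbb E[\Psi(y)F]$. For any real function $g(z)$ with Fourier coefficients $\hat g$,
$$\mathbb E_z[\Psi(y)g(z)]=\sum_Sc_S\,\chi_S(w)\,\hat g(\{(j,\pi_j):j\in S\}).$$
Square this and average over $w$, which removes the cross terms. Then average over $\pi$. Each Fourier coefficient of $g$ arises from at most one $S$, with probability $P^{-|S|}$. Since $|c_S|\le\|\psi\|_1$, Parseval's identity bounds the result by $\|\psi\|_1^2P^{-K}\,\mathbb E g^2$.

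Summing over the coordinates of $\theta_z$ gives
$$\mathbb E_u\big\|\mathbb E_z[\Psi(y)\theta_z]\big\|^2\le\|\psi\|_1^2P^{-K}.$$
The Cauchy–Schwarz inequality now gives (2).

*A curve of distributions.* Put $t_0=0$, and $t_j=2K+j$ for $1\le j\le2K$. Let $\mu_j$ be the product distribution in which each bit of block $i$ equals 1 with probability $q_i(t_j)$, where
$$q_i(t)=\tfrac12\,(1-t/t_{2i-1})^2.$$
These probabilities lie in $[0,1/2]$, and $\mu_0$ is uniform.

If $j=2i-1$, block $i$ vanishes with certainty. Otherwise $q_i(t_j)\ge1/(32K^2)$, so the block vanishes with probability at most $\exp(-10K)$. Put $\eta=\exp(-9K)$. Under $\mu_j$, then, $Z$ equals 0 for even $j$ and 1 for odd $j$, except with probability at most $\eta$. Writing $p_j$ for the expectation of $p$ under $\mu_j$, we obtain
$$p_0\ge1/D-2\eta,\qquad(-1)^jp_j\ge-\eta\quad(1\le j\le2K). \tag{3}$$

By Lagrange interpolation, every polynomial $g$ of degree less than $2K$ satisfies $g(0)=\sum_{j=1}^{2K}\lambda_jg(t_j)$, where
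$$\lambda_j=\prod_{1\le i\le 2K,\ i\ne j}\frac{t_i}{t_i-t_j}.$$
The sign of $\lambda_j$ is $(-1)^{j-1}$, and
$$\sum_j|\lambda_j|\le\sum_j\frac{(4K)^{2K-1}}{(j-1)!\,(2K-j)!}=\frac{(8K)^{2K-1}}{(2K-1)!}\le\exp(8K).$$

For $|S|<K$, the expectation of $\chi_S$ under $\mu_j$ is a polynomial in $t_j$ of degree at most $2K-2$. Therefore (2) applies to $\psi=\mu_0-\sum_j\lambda_j\mu_j$. Combining it with (3) and $P^{-K/2}=2^{-13K}\le\eta$, we get
$$\frac1D-(2+\exp(8K))\,\eta\ \le\ \sum_y\psi(y)p(y)\ \le\ (1+\exp(8K))\,\eta.$$
Hence $1/D\le(3+2\exp(8K))\exp(-9K)\le3\exp(-K)$. □
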